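# Fairness-aware Online Price Discrimination When Customers React to the Price Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relative fairness rule caps the price gap between two customer groups at a fraction $\lambda$ of the gap an unconstrained seller would choose. Chen, Lyu, Zhang and Zhou proved that learning to price under this rule has optimal regret $\tilde\Theta(T^{4/5})$ for every fixed $\lambda\in(0,1)$, when each group's demand depends only on its own price. We determine how far this guarantee extends when customers also react to paying more than the other group. If the reaction is an unknown mixture of exponentials, the minimax regret is
$$\tilde\Theta\big(T^{4/5}+T^{\pi/(\pi+\arcsin\lambda)}\big).$$
Thus the rate $T^{4/5}$ survives exactly when $\lambda\ge1/\sqrt2$, and the exponent rises to $1$ as the rule tightens. The lower bound holds on one fixed instance with linear own-price demand, in which only 2% of one group react to the gap. We also find the optimal regret when violations are fined at any rate $\gamma\in[1,T]$. For $\lambda<1/\sqrt2$, a hard constraint and a constant fine have different regret exponents.

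## 1. Introduction

Online retailers can quote different prices to different customers at almost no cost, and customers can compare those quotes almost as easily. A buyer who learns that others pay less may refuse a price she would otherwise accept (Fehr and Schmidt 1999, Ho and Su 2009). This reaction is one of the main reasons for limiting price discrimination.

Cohen et al. (2022) proposed a limit that needs no product-specific calibration. If $(p_1^\sharp,p_2^\sharp)$ are the unconstrained optimal prices for two groups, the seller must satisfy
$$|p_1-p_2|\le\lambda\Delta,\qquad \Delta:=|p_1^\sharp-p_2^\sharp|. \tag{1}$$
When demand is unknown, so is the benchmark gap $\Delta$. Chen et al. (2026) showed that learning $\Delta$ while obeying (1) for $T$ periods costs $\tilde\Theta(T^{4/5})$ in regret. They remark that customers who notice a gap may buy less, and they leave open the interaction between fairness constraints and reference prices.

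This paper studies that interaction when the reference is the other group's current price. A group that pays $g$ more than the other has its demand multiplied by $\varphi(g)=\mathbb E e^{-\theta g}$, where the customer's sensitivity $\theta\ge0$ has an unknown distribution. We prove that the minimax regret is $\tilde\Theta(T^{4/5}+T^{\alpha})$, where
$$\alpha=\alpha(\lambda):=\frac{\pi}{\pi+\arcsin\lambda}\in\Big(\frac23,1\Big).$$
If the own-price demand curves are known, it is $\tilde\Theta(T^\alpha)$.

### 1.1. Comparison with the Gap-insensitive Model

When customers ignore the gap, the seller can learn $\Delta$ by charging both groups a common price, which is always fair. When they react, $\Delta$ depends on their behavior at gaps near $\Delta$. A fair seller only sees gaps up to $\lambda\Delta$, so she must extrapolate by the factor $1/\lambda$. This is how the fairness level enters the exponent.

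| Regret exponent | $\lambda=0.2$ | $\lambda=1/2$ | $\lambda=1/\sqrt2$ | $\lambda=\sqrt3/2$ |
|---|---|---|---|---|
| No reaction (Chen et al. 2026) | 4/5 | 4/5 | 4/5 | 4/5 |
| Reaction, hard constraint | ≈0.940 | 6/7 | 4/5 | 4/5 |
| The same, own-price demand known | ≈0.940 | 6/7 | 4/5 | 3/4 |
| Reaction, constant fine | 4/5 | 4/5 | 4/5 | 4/5 |

### 1.2. Technical Contributions

**Technical Contribution I.** We give an explicit randomized experiment that uses $O(n)$ fair periods and estimates $\varphi'$ near $\Delta$ with error $\tilde O(n^{-(\arcsin\lambda)/\pi})$. The experiment needs almost the whole permitted range of gaps, since losing a constant fraction would worsen its exponent. A short pilot certifies enough of this range. We then locate the joint optimum of a revenue function that need not be separable, concave or differentiable.

**Technical Contribution II.** We construct a perturbation of the sensitivity distribution that lowers $\Delta$ and is almost invisible at every permitted gap. It is exactly invisible at the optimal fair prices, so exploitation yields no information about it. The same construction gives the lower bound for every fine $\gamma$.

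Section 2 reviews related work and Section 3 states the model. Sections 4 and 5 give the upper and lower bounds. Section 6 examines the assumptions, Section 7 gives the extensions, and Section 8 concludes. All proofs are in the supplementary materials.

## 2. Related Works

**Dynamic Pricing.** Without fairness constraints, nonparametric pricing of one product has $\sqrt T$-type regret under standard assumptions (Besbes and Zeevi 2009, Wang et al. 2014). Making two instances agree at the optimal action is the "uninformative price" idea of Broder and Rusmevichientong (2012), which we reuse.

**Fairness.** The closest work is Chen et al. (2026). We borrow their explore-then-exploit outline and their use of trisection at common prices. We also borrow their lower-bound strategy of confusing two instances with different benchmark gaps. They obtain $T^{4/5}$ for the hard constraint and for fines $\gamma=O(1)$.

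Other fairness notions in online pricing are studied by Cohen et al. (2021), Xu et al. (2023) and Chen et al. (2023). Li and Jain (2016) analyze peer-induced fairness concerns in a pricing game. Liu and Sun (2025) consider buyers who respond to a price disparity by misreporting their group. We know of no earlier regret bound for (1) when demand depends on the gap.

**Extrapolation.** Noisy extrapolation of analytic functions obeys power laws (Demanet and Townsend 2019). Such laws also govern treatment-effect estimation without overlap (*Extrapolation beyond overlap*, arXiv:2612.45279).

The arcsine exponent for mixtures of exponentials is due to Brown and Grabovsky (2024). They show that if two such functions have relative discrepancy $\epsilon$ in $L^2(0,1)$, their largest relative discrepancy at $x\ge1$ is $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$. We need derivatives, sampling noise, probability measures and a prescribed zero, so we prove our estimates directly. Band-limited estimators of analytic functions are classical (Golubev et al. 1996), as is the Gaussian damping we use (Qian 2003).

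## 3. Problem Formulation

Prices are net of marginal cost and lie in $P=[\underline p,\overline p]\subset[0,\infty)$. Let $G=\overline p-\underline p$. In period $t\le T$ the seller posts $p^{(t)}\in P^2$ and observes a demand in $[0,1]$ from each group. Given the past and the posted pair $p$, the demand of group $j\in\{1,2\}$ has mean
$$d_j(p_j)\,\varphi_j\big((p_j-p_{3-j})^+\big).$$
With $R_j(p)=p\,d_j(p)$, the expected revenue is
$$F(p)=R_1(p_1)\varphi_1\big((p_1-p_2)^+\big)+R_2(p_2)\varphi_2\big((p_2-p_1)^+\big).$$
Let $p^\sharp$ maximize $F$ on $P^2$, and let $F^*$ be the maximum of $F$ subject to (1). The regret and the penalized regret are
$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\big[F^*-F(p^{(t)})\big],\qquad 
\mathrm{Reg}^\gamma_T=\mathrm{Reg}_T+\gamma\,\mathbb E\sum_{t\le T}\big(|p^{(t)}_1-p^{(t)}_2|-\lambda\Delta\big)^+ .$$
Below, $\|\cdot\|$ is the maximum norm.

**Assumption 1.** For a known constant $K\ge1$ and $j=1,2$:

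- (a) $d_j:P\to[1/K,1]$ is decreasing, and $|p-p'|/K\le|d_j(p)-d_j(p')|\le K|p-p'|$.
- (b) The revenue-demand function $x\mapsto x\,d_j^{-1}(x)$ is $(1/K)$-strongly concave.
- (c) $\varphi_j(g)=\int e^{-\theta g}\,\nu_j(d\theta)$ for a probability measure $\nu_j$ on $[0,\infty)$.
- (d) $\Delta\ge1/K$, and $F(p^\sharp)-F(p)\ge\|p-p^\sharp\|^2/K$ for all $p\in P^2$.

Items (a) and (b) are the conditions of Chen et al. (2026), with demand bounded away from zero. Their model is the case $\varphi_j\equiv1$, where (a) and (b) imply the growth condition in (d) with a larger constant.

Item (c) says that a customer of sensitivity $\theta$ tolerates a surcharge $g$ with probability $e^{-\theta g}$. It holds exactly when valuations are exponential and customers have linear inequity aversion with an independent random coefficient. Section 6 shows that the regret is linear if (c) is weakened to smoothness and convexity, or if the lower bound on $\Delta$ is dropped.

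A policy is **fair** if, on every instance satisfying Assumption 1, it obeys (1) in all periods with probability at least $1-1/T$.

Throughout, $\lambda\in(0,1)$ is fixed, $A=\arcsin\lambda$ and $\ell=\ln T$. Positive constants $c,C$ depend only on $(\lambda,K,P)$ and may change from line to line. We take $T$ larger than such a constant. The notation $\tilde O$ hides these constants and powers of $\ell$, which we do not optimize.

## 4. Dynamic Pricing Policy under Price Fairness

The intuition is as follows. After $n$ periods of fair experimentation, $\Delta$ remains uncertain by about $n^{-A/\pi}$. The seller must keep a safety margin of this size for the rest of the horizon. Balancing $n$ against $Tn^{-A/\pi}$ gives $n=T^\alpha$.

Algorithm 1 has parameters $\rho$ and $n$. In this section $\rho=\lambda$ and $n=\lceil T^\alpha\rceil$.

> **Algorithm 1.** Set $\delta=\ell^7n^{-(\arcsin\rho)/\pi}$ and $\varepsilon=\max\{T^{-1/5},\ell^4\delta\}$.
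>
> **Stage I.** Run Extrapolate$(j,\lambda/K,\lceil\sqrt T\rceil)$ for $j=1,2$. Post each point of a uniform grid of mesh $\Theta(T^{-1/6})$ as a common price for $\lceil T^{1/3}\rceil$ periods, and estimate $d_1,d_2$ by linear interpolation. Let $p^\circ$ maximize the resulting estimate of $F$ over $\{|p_1-p_2|\ge1/K\}$. Relabel the groups so that $\Delta^\circ:=p_2^\circ-p_1^\circ>0$. Set $B=\{p\in P^2:\|p-p^\circ\|\le\ell^{-2}\}$.
>
> **Stage II.** Let $\hat\varphi$ be the output of Extrapolate$(2,\rho(\Delta^\circ-3\ell^{-2}),n)$.
>
> **Stage III.** Run Localize to obtain $\hat p$.
>
> **Stage IV.** Set $b=\lambda(\hat p_2-\hat p_1-2\varepsilon)^+$. On a uniform grid of mesh $\Theta(T^{-1/5})$, try each pair with gap at most $b$ for $\lceil T^{2/5}\rceil$ periods. Post the empirically best pair thereafter.

**The Extrapolate subroutine.** Its inputs are a group $j$, a cap $a$ and a sample size $n$. Put $\tau=(\ln n)/\pi$.

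1. Post $(\overline p,\overline p)$ for $n$ periods. Let $\hat d$ be the average demand of group $j$, truncated to $[1/K,1]$.
2. For $k=1,\dots,n$, draw a standard Cauchy variable $U_k$. Charge $\overline p$ to group $j$ and $\overline p-a/\cosh U_k$ to the other group. Record the demand $D_k$ of group $j$.
3. For complex $w$, define
$$\hat f(w)=\frac1{n\hat d}\sum_{k=1}^nD_k(1+U_k^2)\,e^{-(w-U_k)^2}\,\frac{\sin(\tau(w-U_k))}{w-U_k}.$$
Return $\hat\varphi(g)=\operatorname{Re}\hat f(w(g))$. Here $w(g)=\operatorname{arccosh}(a/g)$ for $0<g\le a$, and $w(g)=i\arccos(a/g)$ for $g>a$.

The subroutine never posts a gap above $a$.

**Theorem 1.** *Let $\lambda/(2K)\le a\le G$ and $30\le n\le T$. Put $\sigma(g)=\frac1\pi\arcsin\min\{1,a/g\}$. With probability at least $1-T^{-3}$,*
$$|\hat\varphi(g)-\varphi_j(g)|\le C\ell^4n^{-\sigma(g)}\quad\text{for all }g\in[1/T,G],$$
$$|\hat\varphi'(g)-\varphi_j'(g)|\le C\ell^6n^{-\sigma(g)}\quad\text{for all }g\in[a+\ell^{-2},G].$$

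**The Localize subroutine.** Pairs in $B$ are unfair and cannot be posted. We work instead with the surrogate
$$\tilde F(p)=R_1(p_1)+R_2(p_2)\hat\varphi(p_2-p_1),$$
which can be estimated by posting $(p_1,p_1)$ and $(p_2,p_2)$. Start with $\hat p=p^\circ$ and $r=\ell^{-2}$. While $r>\varepsilon$, do the following.

1. Cut $B\cap\{\|p-\hat p\|\le r\}$ into $O(\ell^4)$ rectangular cells with sides at most $r/\ell^2$.
2. In each cell, maximize $\tilde F$ by nested trisection with $\lceil3\ell\rceil$ steps per coordinate (see EC.1.2). Each evaluation posts the two common prices for $\lceil\ell^{10}r^{-4}\rceil$ periods each.
3. Replace $\hat p$ by the returned point with the largest estimated value, and halve $r$.

**Theorem 2.** *Suppose that $p^\sharp\in B$, that $|\hat\varphi(p_2-p_1)|\le2$ on $B$, and that $\tilde F-F$ is $\delta$-Lipschitz on $B$. Then Localize uses $\tilde O(T^{4/5})$ periods, and $\|\hat p-p^\sharp\|\le\varepsilon$ with probability at least $1-T^{-3}$.*

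Together these give the upper bound.

**Theorem 3.** *Algorithm 1 is fair, and $\mathrm{Reg}_T=\tilde O(T^{4/5}+T^\alpha)$ under Assumption 1.*

## 5. Lower Bound

All lower bounds are stated for $P=[2,3]$ and $K\ge100$.

**Theorem 4.** *There is an instance $\mathcal I_0$ satisfying Assumption 1, independent of $T$ and $\lambda$, on which every fair policy has*
$$\mathrm{Reg}_T\ge c\,\big(T^{4/5}+T^\alpha/\ln^4T\big).$$

Since $\alpha\le4/5$ if and only if $\arcsin\lambda\ge\pi/4$, regret $\tilde O(T^{4/5})$ is attainable if and only if $\lambda\ge1/\sqrt2$.

**Construction of the hard instances.** Demands are independent Bernoulli variables, and $\varphi_1\equiv1$. In $\mathcal I_0$, the sensitivity distribution $\nu^0$ of group 2 has mass $49/50$ at zero and density
$$m(\theta)=\tfrac3{50}(1+\theta)^{-4}\quad\text{on }(0,\infty).$$
Let $\varphi^0$ be the corresponding reaction function and put $s=-(\varphi^0)'(1)$. The own-price demands are
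$$d_1(p)=\frac{4-p}{20}-s,\qquad d_2(p)=\frac{13-p}{30}.$$

Call $h\in C^2[0,1]$ a *perturbation* if $h(0)=0$, each of $|h|,|h'|,|h''|$ is at most $1/200$, and $\eta:=-h'(1)\ge0$. We obtain an instance $\mathcal I_h$ from $\mathcal I_0$ in one of two ways:

- a *reaction perturbation* replaces $\varphi^0$ by $\varphi^0+h$;
- a *demand perturbation* replaces $R_1(p)$ by $R_1(p)+h(3-p)$.

For a pair $p$, write $g=(p_2-p_1)^+$ and $y=3-p_2$. Let $\Delta_h$ be the benchmark gap of $\mathcal I_h$, and let $L_h(p)$ be its one-period penalized regret. For the hard constraint, $\gamma$ serves only as an accounting device.

**Lemma 1.** *For either kind of perturbation, $\mathcal I_h$ satisfies items (a), (b) and (d) of Assumption 1, and $1-20\eta\le\Delta_h\le1-5\eta$. For $\gamma\ge1$,*
$$L_h(p)\ge\frac{1-\lambda}{25}(\lambda\Delta_h-g)^++\frac\gamma2(g-\lambda\Delta_h)^++\frac y{10}. \tag{2}$$

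**The price of ruling out a smaller benchmark.** In $\mathcal I_0$ the benchmark gap is $1$. The seller must either gather evidence against $\mathcal I_h$ or respect its tighter cap.

**Lemma 2.** *Let $\gamma\ge1$, and let $\mathcal I_h$ satisfy Assumption 1 with $\eta>0$. Suppose that, at every $p$, the one-period demand laws satisfy $\mathrm{KL}(\mathcal I_0\|\mathcal I_h)\le J\,L_0(p)$. Then:*

- *every policy has $\mathrm{Reg}_T^\gamma\ge c\min\{\eta T,1/J\}$ on $\mathcal I_0$ or on $\mathcal I_h$;*
- *every fair policy has $\mathrm{Reg}_T\ge c\min\{\eta T,1/J\}-\gamma$ on $\mathcal I_0$.*

**A reaction that fair prices barely detect.** The next lemma supplies the alternative instance.

**Lemma 3.** *For each $\tau\ge1$ there is a perturbation $h$ such that $\varphi^0+h$ satisfies Assumption 1(c), $\eta\ge c\tau^{-4}e^{-A\tau}$, and*
$$|h(g)|\le\begin{cases}Ce^{-\pi\tau/2}(\lambda-g),&0\le g\le\lambda,\\ Ce^{-A\tau}(g-\lambda),&\lambda\le g\le1.\end{cases} \tag{3}$$

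Up to powers of $\tau$, ruling out this alternative fairly costs at least $e^{\pi\tau}$, while respecting its cap costs $Te^{-A\tau}$. These are equal at $T^\alpha$.

## 6. Discussion on the Key Causes of the Optimal Regret

The arcsine exponent lies between a regime where the benchmark cannot be learned and one where extrapolation costs almost nothing.

**Proposition 1.** *Modify Assumption 1 in one of the following ways, and define fair policies relative to the modified class.*

1. *Replace (c) by the requirement that $\varphi_j$ is positive, nonincreasing, convex and $C^2$ on $[0,G]$, with $\varphi_j(0)=1$. Then every fair policy has regret $\Omega(T)$ on $\mathcal I_0$.*
2. *Drop the requirement $\Delta\ge1/K$. Then every fair policy has regret $\Omega(T)$ on $\mathcal I_0$.*
3. *Add the requirement that each $\nu_j$ is supported on $[0,K]$. Then a fair policy attains regret $\tilde O(T^{4/5})$ for every $\lambda$.*

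Part 1 shows that smoothness and convexity do not identify the benchmark from fair prices. Part 2 shows that the seller needs some positive gap that is known to be safe. Part 3 locates the source of the exponent $\alpha$ in a tail of highly sensitive customers. In $\mathcal I_0$ this tail is small, and the sensitivity has finite variance.

## 7. Extensions

**Soft constraints.** If violations are fined, the seller can pay to experiment at gaps near $\Delta$. This corresponds to $\rho=1$ in Algorithm 1. The better of the choices $\rho=\lambda$ and $\rho=1$ is optimal. Put
$$\Lambda=\min\{T^\alpha,\ \gamma^{1/3}T^{2/3}\}.$$

**Theorem 5.** *Uniformly over $\gamma\in[1,T]$, the minimax penalized regret under Assumption 1 is $\tilde\Theta(T^{4/5}+\Lambda)$.*

For $\lambda<1/\sqrt2$ there are three regimes. The rate is $T^{4/5}$ for $\gamma\le T^{2/5}$, then $\gamma^{1/3}T^{2/3}$ up to $\gamma=T^{3\alpha-2}$, and $T^\alpha$ beyond.

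**Known own-price demand.** Revealing $d_1$ and $d_2$ isolates the cost of extrapolation.

**Theorem 6.** *If the seller is given $d_1$ and $d_2$, the minimax regret of fair policies is $\tilde\Theta(T^\alpha)$ for every $\lambda\in(0,1)$. The minimax penalized regret is $\tilde\Theta(\Lambda)$ for $\gamma\in[1,T]$.*

## 8. Conclusion and Future Directions

A relative fairness rule refers to prices that it forbids the seller to try. When customers react to the gap, the $T^{4/5}$ guarantee therefore extends only to $\lambda\ge1/\sqrt2$. Below that threshold the optimal exponent is $\pi/(\pi+\arcsin\lambda)$.

The exact logarithmic factors remain open. So does the rate for sensitivities with a bounded exponential moment, a case between Theorem 4 and part 3 of Proposition 1.

## References

- Besbes, O., A. Zeevi. 2009. Dynamic pricing without knowing the demand function. *Oper. Res.* 57(6).
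- Broder, J., P. Rusmevichientong. 2012. Dynamic pricing under a general parametric choice model. *Oper. Res.* 60(4).
- Brown, H. J., Y. Grabovsky. 2024. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
- Chen, X., J. Lyu, X. Zhang, Y. Zhou. 2026. Fairness-aware online price discrimination with nonparametric demand models. *Oper. Res.* 74(1). arXiv:2111.08221.
- Chen, X., D. Simchi-Levi, Y. Wang. 2023. Utility fairness in contextual dynamic pricing with demand learning. arXiv:2311.16528.
- Cohen, M. C., A. N. Elmachtoub, X. Lei. 2022. Price discrimination with fairness constraints. *Management Sci.* 68(12).
- Cohen, M. C., S. Miao, Y. Wang. 2021. Dynamic pricing with fairness constraints. Working paper.
- Demanet, L., A. Townsend. 2019. Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
- *Extrapolation beyond overlap: Minimax risk and model sensitivity.* arXiv:2612.45279.
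- Fehr, E., K. M. Schmidt. 1999. A theory of fairness, competition, and cooperation. *Quart. J. Econom.* 114(3).
- Golubev, Y. K., B. Y. Levit, A. B. Tsybakov. 1996. Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli* 2(2).
- Ho, T.-H., X. Su. 2009. Peer-induced fairness in games. *Amer. Econom. Rev.* 99(5).
- Li, K. J., S. Jain. 2016. Behavior-based pricing: An analysis of the impact of peer-induced fairness. *Management Sci.* 62(9).
- Liu, P., W. W. Sun. 2025. Fairness-aware contextual dynamic pricing with strategic buyers. arXiv:2501.15338.
- Qian, L. 2003. On the regularized Whittaker–Kotel'nikov–Shannon sampling formula. *Proc. Amer. Math. Soc.* 131.
- Wang, Z., S. Deng, Y. Ye. 2014. Close the gaps: A learning-while-doing algorithm for single-product revenue management problems. *Oper. Res.* 62(2).
- Xu, J., D. Qiao, Y.-X. Wang. 2023. Doubly fair dynamic pricing. *AISTATS*. arXiv:2209.11837.

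---

# Supplementary Materials

## EC.1. Proofs Omitted in Section 4

### EC.1.1. Proof of Theorem 1

By Assumption 1(c), $\varphi_j$ is analytic and bounded by $1$ on the right half-plane. On the strip $|\operatorname{Im}w|<\pi/2$ we have $\operatorname{Re}\cosh w>0$. Hence $f(w):=\varphi_j(a/\cosh w)$ is analytic and bounded by $1$ on this strip.

Fix $\beta_0$ with $\arccos(\lambda/(2KG))<\beta_0<\pi/2$, and let $Q=\{|\operatorname{Re}w|\le2\ell,\ |\operatorname{Im}w|\le\beta_0\}$. We first show that, with probability at least $1-T^{-3}$,
$$|\hat f(w)-f(w)|\le C\ell^4\,n^{-1/2+|\operatorname{Im}w|/\pi}\quad\text{for all }w\in Q. \tag{4}$$

*Bias.* Each summand in the definition of $\hat f(w)$ has conditional mean $d_j(\overline p)f_\tau(w)$, where
$$f_\tau(w)=\frac1{2\pi i}\int_{\mathbb R}f(u)\,e^{-(u-w)^2}\,\frac{e^{i\tau(u-w)}-e^{-i\tau(u-w)}}{u-w}\,du .$$
The integrand is analytic in the strip and has Gaussian decay. Take $v\in(\beta_0,\pi/2)$ and move the contour to $\operatorname{Im}u=-v$. Split the two exponentials, and move the first to $\operatorname{Im}u=v$. The pole at $u=w$ contributes $f(w)$.

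In both remaining integrals, the exponential containing $\tau$ has modulus at most $e^{-\tau(v-|\operatorname{Im}w|)}$. Also $|u-w|\ge v-\beta_0$, and the modulus of the Gaussian factor has bounded integral. Letting $v\uparrow\pi/2$ gives
$$|f_\tau(w)-f(w)|\le Ce^{-\tau(\pi/2-|\operatorname{Im}w|)}=Cn^{-1/2+|\operatorname{Im}w|/\pi}.$$

*Noise.* Since $|\sin z/z|\le e^{|\operatorname{Im}z|}$, each summand has modulus at most $C\ell^3n^{|\operatorname{Im}w|/\pi}$ within distance $\pi/2-\beta_0$ of $Q$. Apply Azuma's inequality to the real and imaginary parts at each point of a $T^{-2}$-net of $Q$. With probability at least $1-T^{-4}$, at all net points,
$$|\hat d\hat f(w)-d_j(\overline p)f_\tau(w)|\le C\ell^4n^{-1/2+|\operatorname{Im}w|/\pi}.$$
By Cauchy's estimate, the summands and their means are $T$-Lipschitz on $Q$. The bound therefore extends to all of $Q$.

With probability at least $1-T^{-4}$ we also have $|\hat d-d_j(\overline p)|\le C\sqrt{\ell/n}$. Since $\hat d\ge1/K$, this proves (4).

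*Change of variable.* For $g\in[1/T,G]$ we have $w(g)\in Q$, $f(w(g))=\varphi_j(g)$ and $\frac12-|\operatorname{Im}w(g)|/\pi=\sigma(g)$. This gives the first claim.

For $g\ge a+\ell^{-2}$, apply Cauchy's estimate to $\hat f-f$ on the disc of radius $1/\ell$ around $w(g)$. The disc lies in $Q$, and the bound (4) varies on it by a constant factor. Finally $|w'(g)|=a/(g\sqrt{g^2-a^2})\le C\ell$, which gives the second claim. ∎

### EC.1.2. Proof of Theorem 2

**Lemma EC.1.** *For a constant $M$, the function $F(p)-M\|p\|_2^2$ is concave on $B$. Moreover, $F$ is $C$-Lipschitz on $B$.*

*Proof.* Call $u$ semiconcave if at each $x$ there is a vector $v$ with $u(x')\le u(x)+v\cdot(x'-x)+C\|x'-x\|_2^2$ for all $x'$. It suffices to show that $F$ is Lipschitz and semiconcave.

If $u$ is concave, so is $x\mapsto x\,u(1/x)$ for $x>0$. Applied to Assumption 1(b), this shows that $x\mapsto d_j^{-1}(1/x)$ is concave. It is increasing, so its inverse $\psi=1/d_j$ is convex. Also $\psi\ge1$, and $\psi$ is $K^3$-Lipschitz. The identity
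$$\frac1{\psi(x')}=\frac1{\psi(x)}-\frac{\psi(x')-\psi(x)}{\psi(x)^2}+\frac{(\psi(x')-\psi(x))^2}{\psi(x')\psi(x)^2}$$
and the subgradient inequality for $\psi$ show that $d_j$ is semiconcave.

All gaps in $B$ exceed $1/(2K)$, and there $|\varphi_2'|$ and $\varphi_2''$ are at most $C$ by (c). Finally, sums and products of nonnegative, bounded, Lipschitz, semiconcave functions have the same properties. For products, use
$$u_1u_2-\bar u_1\bar u_2=\bar u_1(u_2-\bar u_2)+\bar u_2(u_1-\bar u_1)+(u_1-\bar u_1)(u_2-\bar u_2),$$
where $u_k$ and $\bar u_k$ denote the values at $x'$ and $x$. ∎

**Lemma EC.2.** *Let $u$ be concave and $C$-Lipschitz on a rectangle with sides at most $1$. Suppose that every evaluation of $u$ has error at most $\xi$. Nested trisection with $k$ steps per coordinate uses $O(k^2)$ evaluations. It returns an evaluated point whose true value is within $C(k^2\xi+k(2/3)^k)$ of $\max u$.*

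*Proof.* In one dimension, evaluate the two trisection points $x_1<x_2$ and discard the outer third next to the lower reported value. Suppose the right third is discarded. Then $u(x_2)-u(x_1)\le2\xi$, so concavity gives $u\le u(x_2)+2\xi$ on the discarded part. The other case is symmetric.

Each step therefore lowers the maximum over the remaining interval by at most $2\xi$. After $k$ steps, evaluate the midpoint. Its true and reported values are both within $\xi'=(2k+1)\xi+C(2/3)^k$ of the maximum.

In two dimensions, the maximum of $u$ over the second coordinate is concave and Lipschitz in the first. Apply the one-dimensional search to this function, using an inner search as an evaluation with error $\xi'$. Return the point found by the last inner search. ∎

*Proof of Theorem 2.* By Azuma's inequality, with probability at least $1-T^{-3}$, every evaluation of $\tilde F$ in a round of radius $r$ has error at most $r^2/\ell^4$. On this event we show by induction that $\|\hat p-p^\sharp\|\le r$. It holds initially because $p^\sharp\in B$.

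Consider a round with $r>\varepsilon\ge\ell^4\delta$, and a cell with center $x$. By Lemma EC.1,
$$u(p)=F(p)-M\|p-x\|_2^2+(\tilde F-F)(p^\sharp)$$
is concave and $C$-Lipschitz on the cell. There it differs from $\tilde F$ by at most $Cr^2/\ell^4+2\delta r\le Cr^2/\ell^4$. So Lemma EC.2 applies with $\xi=Cr^2/\ell^4$ and $(2/3)^k\le1/T$.

One cell contains $p^\sharp$, and the constant $(\tilde F-F)(p^\sharp)$ is the same in all cells. Hence the selected point satisfies $F(p^\sharp)-F(\hat p)\le Cr^2/\ell^2$. Assumption 1(d) gives $\|\hat p-p^\sharp\|\le Cr/\ell\le r/2$, which completes the induction.

A round takes $\tilde O(r^{-4})$ periods, so the total is $\tilde O(\varepsilon^{-4})=\tilde O(T^{4/5})$. ∎

### EC.1.3. Proof of Theorem 3

For later use we allow $\rho\in\{\lambda,1\}$ and $T^c\le n\le T$. We work on the intersection of the events of Theorems 1 and 2 and the Azuma events for the sample means in Stages I and IV. This intersection has probability $1-O(T^{-3})$.

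*Stage I.* This stage is fair because $\lambda/K\le\lambda\Delta$, and it takes $O(\sqrt T)$ periods. By Theorem 1, the estimate of $F$ has uniform error $O(T^{-c})$ on $\{|p_1-p_2|\ge1/K\}$. This set contains $p^\sharp$, so Assumption 1(d) gives $\|p^\circ-p^\sharp\|\le\ell^{-2}$.

*Stage II.* The cap $a=\rho(\Delta^\circ-3\ell^{-2})$ lies in $[\lambda/(2K),\rho\Delta]$. Every gap $g$ in $B$ satisfies $g\ge a+\ell^{-2}$ and $a/g\ge\rho-C\ell^{-2}$. Since $\arcsin$ is $\frac12$-Hölder,
$$\sigma(g)\ge(\arcsin\rho)/\pi-C/\ell .$$
By Theorem 1, $\hat\varphi-\varphi_2$ and its derivative are at most $C\delta/\ell$ in absolute value at these gaps. Since $\tilde F-F=R_2(p_2)(\hat\varphi-\varphi_2)(p_2-p_1)$ on $B$, the hypotheses of Theorem 2 hold.

*Stages III and IV.* Theorem 2 gives $\lambda\Delta-4\varepsilon\le b\le\lambda\Delta$, so both stages are fair. We claim that every grid of mesh $\mu$ contains a pair $p$ with
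$$|p_1-p_2|\le b\quad\text{and}\quad F(p)\ge F^*-C(\varepsilon+\mu). \tag{5}$$
Take an optimal fair pair, and lower its higher price by at most $4\varepsilon$ so that the gap is at most $b$. Round the two prices toward each other onto the grid. If no grid point lies between them, move both to one adjacent grid point.

Each price moves by $O(\varepsilon+\mu)$, and neither reaction factor decreases. Since each $R_j$ is nonnegative and Lipschitz, (5) follows. Stage IV thus explores for $O(T^{4/5})$ periods and then loses $\tilde O(\varepsilon)$ per period.

Summing over the stages,
$$\mathrm{Reg}_T=\tilde O\big(T^{4/5}+n+Tn^{-(\arcsin\rho)/\pi}\big). \tag{6}$$
For $\rho=\lambda$, Stage II is fair as well. The identity $1-\alpha A/\pi=\alpha$ finishes the proof. ∎

## EC.2. Proofs Omitted in Section 5

### EC.2.1. Proof of Lemma 1

The integrals of $m$, $\theta m$ and $\theta^2m$ are $0.02$, $0.01$ and $0.02$. Hence $\varphi^0\ge0.98$, $0<s\le0.01$ and $0\le(\varphi^0)''\le0.02$.

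*Items (a) and (b).* These are immediate for the two linear demands. A demand perturbation adds $h(3-p)/p$ to $d_1$. Afterwards
$$0.03\le d_1\le0.11,\qquad0.046\le-d_1'\le0.054,\qquad|d_1''|\le0.007 .$$
The revenue-demand function then has second derivative $(2d_1'^2-d_1d_1'')/d_1'^3\le-1$.

*Reduction to one dimension.* Since $R_2(3)=1$, both kinds of perturbation give $V_h(g):=F(3-g,3)=V_0(g)+h(g)$, where
$$V_0'(g)=\frac{1-g}{10}+s+(\varphi^0)'(g).$$
Thus $V_h'(1)=-\eta$ and $1/20\le-V_h''\le1/5$. The maximizer $g_h$ of $V_h$ therefore lies in $[1-20\eta,1-5\eta]\subset[0.9,1]$.

For every pair $p$ we have $|p_1-(3-g)|\le y$. Also $|R_1'|\le0.115$, $R_2'\ge7/30$ and $\varphi_2\ge0.975$. Consequently
$$F(p)\le R_1(3-g)+0.115\,y+\Big(1-\frac{7y}{30}\Big)\varphi_2(g)\le V_h(g)-\frac y{10}. \tag{7}$$
It follows that $p^\sharp=(3-g_h,3)$, $\Delta_h=g_h$ and $F^*=V_h(\lambda\Delta_h)$.

*Item (d).* By (7), $F(p^\sharp)-F(p)\ge y/10+(g-\Delta_h)^2/40$. If $p_1\le p_2$, then $\|p-p^\sharp\|\le y+|g-\Delta_h|$. If $p_1>p_2$, then $g=0$ and $\|p-p^\sharp\|\le1$. In both cases the loss is at least $\|p-p^\sharp\|^2/80$.

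*Inequality (2).* On $[0,\lambda\Delta_h]$ we have $V_h'\ge(1-\lambda)\Delta_h/20\ge(1-\lambda)/25$. Everywhere, $V_h'\le1/5\le\gamma/2$. Combine these bounds with (7) and $|p_1-p_2|\ge g$. ∎

### EC.2.2. Proof of Lemma 2

Let $\mathbb P_0$ and $\mathbb P_h$ be the laws of the history under the two instances. Let $E$ be the event that $g\ge\lambda(1-2\eta)$ in at least $T/2$ periods. In $\mathcal I_h$, each such period exceeds the cap by at least $3\lambda\eta$.

If $\mathbb P_h(E)>1/4$, the policy is not fair, and (2) gives $\mathrm{Reg}_T^\gamma(\mathcal I_h)\ge c\eta T$.

Suppose instead that $\mathbb P_h(E)\le1/4$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_h)\le J\,\mathrm{Reg}^\gamma_T(\mathcal I_0).$$
Either $\mathrm{Reg}_T^\gamma(\mathcal I_0)\ge1/(8J)$, or Pinsker's inequality gives $\mathbb P_0(E)\le1/2$. In the latter case, with probability at least $1/2$, half of the periods have $\lambda-g\ge2\lambda\eta$. Then (2) gives $\mathrm{Reg}^\gamma_T(\mathcal I_0)\ge c\eta T$.

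Finally, a fair policy has $\mathbb P_h(E)\le 1/T$. Its expected penalty in $\mathcal I_0$ is at most $\gamma T\cdot(1/T)=\gamma$, since all gaps are at most $1$. ∎

### EC.2.3. Proof of Lemma 3

*An analytic function.* For $\operatorname{Re}\zeta>0$, the equation $\cosh w=\zeta$ has a solution in $|\operatorname{Im}w|<\pi/2$, unique up to sign. So $\Psi(\zeta):=\cos(\tau w)$ is well defined and analytic, the singularity at $\zeta=1$ being removable. It satisfies:

- $|\Psi|\le e^{\pi\tau/2}$ on the right half-plane;
- $|\Psi(\zeta)|\le1$ for real $\zeta\ge1$;
- $\Psi(\zeta)=\cosh(\tau\arccos\zeta)$ for $0<\zeta\le1$.

For $\operatorname{Re}z>-1/\tau$, define
$$H(z)=e^{-\pi\tau/2}\,\frac{z(z-\lambda)}{(z+3)^4}\,\Psi\Big(\frac{\lambda+1/\tau}{z+1/\tau}\Big).$$
This function is analytic and real on the real axis. It satisfies $|H(z)|\le C(1+|z|)^{-2}$ uniformly in $\tau$.

*Values on $[0,1]$.* For $g\le\lambda$ the argument of $\Psi$ is at least $1$, so $|H(g)|\le e^{-\pi\tau/2}(\lambda-g)$.

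For $g\ge\lambda$ the last factor equals $\cosh(\tau\beta(g))$, where $\beta(g)=\arccos\frac{\lambda+1/\tau}{g+1/\tau}$ is increasing. Moreover,
$$\frac\pi2-A-\frac C\tau\le\beta(1)=\arccos\Big(\lambda+\frac{1-\lambda}{\tau+1}\Big)\le\frac\pi2-A .$$
Hence $|H(g)|\le e^{-A\tau}(g-\lambda)$ on $[\lambda,1]$, and $H(1)\ge ce^{-A\tau}$. Logarithmic differentiation gives $H'(1)/H(1)\ge1+\frac1{1-\lambda}-1\ge1$. Therefore $H'(1)\ge ce^{-A\tau}$.

*A sensitivity distribution.* Let
$$q(\theta)=\frac1{2\pi}\int_{\mathbb R}e^{(x+iv)\theta}H(x+iv)\,dv .$$
By Cauchy's theorem and the decay of $H$, this real function does not depend on $x>-1/\tau$. Letting $x\to\infty$ shows that $q(\theta)=0$ for $\theta<0$. Letting $x\downarrow-1/\tau$ shows that
$$|q(\theta)|\le Ce^{-\theta/\tau}\le C\tau^4m(\theta)\quad\text{for }\theta\ge0 .$$
Fourier inversion gives $H(z)=\int_0^\infty e^{-z\theta}q(\theta)\,d\theta$. In particular $\int q=H(0)=0$.

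Choose $c_0>0$, independent of $\tau$, with $c_0\tau^{-4}|q|\le m/4$, and set $h=-c_0\tau^{-4}H$. Then $\nu^0-c_0\tau^{-4}q(\theta)\,d\theta$ is a probability measure, and its reaction function is $\varphi^0+h$. For $k=0,1,2$,
$$|h^{(k)}|\le\tfrac14\int\theta^km(\theta)\,d\theta\le\tfrac1{200}.$$
So $h$ is a perturbation. The bounds on $H$ give (3) and the bound on $\eta$. ∎

### EC.2.4. Proof of Theorem 4

All Bernoulli means are bounded away from $0$ and $1$. The one-period divergence is therefore at most a constant times the squared difference of the means.

*The reaction perturbation.* Let $\gamma\in[1,T]$ and $\Lambda=\min\{T^\alpha,\gamma^{1/3}T^{2/3}\}$. Choose $\tau$ with $Te^{-A\tau}=\Lambda$. Since $T^{2/3}\le\Lambda\le T^\alpha$, we have $\tau=\Theta(\ell)$. Take $h$ from Lemma 3.

By (3), the one-period divergence is at most
$$Ch(g)^2\le Ce^{-\pi\tau}(\lambda-g)^++Ce^{-2A\tau}(g-\lambda)^+ .$$
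By (2) for $\mathcal I_0$, Lemma 2 applies with $1/J=c\min\{e^{\pi\tau},\gamma e^{2A\tau}\}$. Now
$$e^{\pi\tau}=(T/\Lambda)^{\pi/A}\ge T^{(1-\alpha)\pi/A}=T^\alpha\ge\Lambda,\qquad\gamma e^{2A\tau}=\gamma T^2/\Lambda^2\ge\Lambda .$$
Also $\eta T\ge c\Lambda/\ell^4$. Therefore
$$\min\{\eta T,1/J\}\ge c\Lambda/\ell^4. \tag{8}$$

Take $\gamma=T^{3\alpha-2}$, so that $\Lambda=T^\alpha$. Since $3\alpha-2<\alpha$, Lemma 2 gives every fair policy regret at least $cT^\alpha/\ell^4$ on $\mathcal I_0$.

*The demand perturbation.* This part adapts the argument of Chen et al. (2026) to $\mathcal I_0$. Let $x=T^{-1/5}$ and
$$h(g)=-\frac{((g-1+x)^+)^3}{1200\,x}.$$
This is a perturbation with $\eta=x/400$ and $|h|\le x^2$. The demand laws differ only when $p_1<2+x$. At such a pair, $y+g\ge3-p_1>1-x$, so (2) gives $L_0(p)\ge c$.

Thus Lemma 2 applies with $J=Cx^4$ for every $\gamma\ge1$, and
$$\min\{\eta T,1/J\}\ge cT^{4/5}. \tag{9}$$
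Taking $\gamma=1$ completes the proof. ∎

## EC.3. Proof of Proposition 1

Parts 1 and 2 use one observation. Suppose that an instance in the class has a fixed benchmark gap $\Delta'<1$, and has the same demand laws as $\mathcal I_0$ whenever $|p_1-p_2|\le\lambda\Delta'$. Then the event that all gaps are at most $\lambda\Delta'$ has the same probability under both instances. For a fair policy this probability is at least $1-1/T$.

On that event, (2) gives regret $\Omega(T)$ in $\mathcal I_0$. The complement changes the expected regret by $O(1)$.

*Part 1.* Use the reaction perturbation $h(g)=-c\,e^{-1/(g-\lambda)}$ for $g>\lambda$, with $h=0$ otherwise. Since $(\varphi^0)''$ is bounded below by a positive constant on $[\lambda,1]$, the function $\varphi^0+h$ belongs to the enlarged class for small $c$. By Lemma 1, $\Delta_h<1$, so the observation applies.

*Part 2.* Replace $\varphi^0$ by $e^{-g/2}$, and let $V(g)=F(3-g,3)$. Here $|R_1'|\le0.11$, so the calculation in (7) gives $F(p)\le V(g)-0.03y$. Also $V'\le0.11-\frac12e^{-1/2}<-0.19$. Hence
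$$F(3,3)-F(p)\ge0.03(y+g)\ge0.03\,\|p-(3,3)\| .$$
This instance satisfies the remaining assumptions and has $\Delta'=0$. It agrees with $\mathcal I_0$ at common prices, so the observation applies.

*Part 3.* Replace Stage II as follows. Let $k=\lceil\ell/\ln\ell\rceil$. Charge group 2 the price $\overline p$, and use each of $k+1$ equally spaced gaps in $[0,\lambda/K]$ for $\lceil\sqrt T\rceil$ periods. Dividing the average demands by the one at gap zero estimates $\varphi_2$ at these nodes within $\tilde O(T^{-1/4})$, with probability at least $1-T^{-3}$. Let $\hat\varphi$ be the interpolating polynomial.

Within complex distance $1$ of $[0,G]$, the $l$-th Lagrange basis polynomial is at most $(Ck)^k/(l!(k-l)!)\le C^k$ in modulus. By Cauchy's estimate, its derivative on $[0,G]$ obeys the same bound, and $C^k=T^{o(1)}$.

Since $\theta\le K$, the degree-$k$ Taylor polynomial of $\varphi_2$ approximates it in $C^1[0,G]$ within $C^k/k!=T^{-1+o(1)}$. Interpolation reproduces that polynomial. Hence $\|\hat\varphi-\varphi_2\|_{C^1[0,G]}\le T^{-1/4+o(1)}$.

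The proof of Theorem 3 now applies with $\delta=T^{-1/5}/\ell^4$ and $\varepsilon=T^{-1/5}$. ∎

## EC.4. Proofs Omitted in Section 7

### EC.4.1. Proof of Theorem 5

The lower bound follows from (8), (9) and the first part of Lemma 2.

For the upper bound, the failure event in EC.1.3 contributes $O(\gamma T\cdot T^{-3})=O(1)$. If $\gamma\ge T^{3\alpha-2}$, use the policy of Theorem 3, which pays no penalty outside that event.

Otherwise take $\rho=1$ and $n=\lceil(T/\gamma)^{2/3}\rceil\ge T^{2-2\alpha}$. Only Stage II can violate (1), and its penalty is $O(\gamma n)$. By (6),
$$\mathrm{Reg}_T^\gamma=\tilde O\big(T^{4/5}+\gamma n+Tn^{-1/2}\big)=\tilde O\big(T^{4/5}+\gamma^{1/3}T^{2/3}\big).\qquad∎$$

### EC.4.2. Proof of Theorem 6

The reaction perturbation leaves $d_1$ and $d_2$ unchanged. The lower bounds obtained from (8) therefore still hold.

For the upper bounds, choose $(\rho,n)$ as in Theorems 3 and 5. The surrogate $\tilde F$ is now known after Stage II, so replace Stage III by $\hat p\in\arg\max_B\tilde F$. Then
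$$\|\hat p-p^\sharp\|^2/K\le F(p^\sharp)-F(\hat p)\le\delta\,\|\hat p-p^\sharp\| ,$$
and we may take $\varepsilon=K\delta$. In particular, $b\in[\lambda/(2K),\lambda\Delta]$ outside the failure event.

In Stage IV, run Extrapolate$(j,b,\lceil T^{2/3}\rceil)$ for $j=1,2$. Consider the pairs with gap at most $b$ in a uniform grid of mesh $\Theta(T^{-1/3})$. By Theorem 1 and $\varphi_j(0)=1$, we can estimate $F$ at all these pairs within $\tilde O(T^{-1/3})$. Commit to the pair with the best estimate.

By (5), the bound (6) now holds with $T^{2/3}$ in place of $T^{4/5}$. The penalties are as in EC.4.1. Since $T^{2/3}\le\Lambda\le T^\alpha$, both upper bounds follow. ∎
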